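# Edge-disjoint dense communities are quasi-NP-hard to approximate, even when they tile the graph

Claude

*Autonomous unpublished manuscript*

**Abstract** Galbrun, Gionis and Tatti proposed to detect overlapping communities by finding $k$ edge-disjoint subgraphs of maximum total density. They obtained a constant-factor approximation when vertex labels leave only polynomially many candidate communities. They asked for guarantees on non-labeled graphs and for unrestricted label sets.

We show that their guarantee does not extend to these cases, unless NP has quasi-polynomial-time algorithms. Under this assumption, no polynomial-time algorithm achieves a factor of $2^{-(\log n)^{1/3-\epsilon}}$ on $n$-vertex graphs, where $k$ is part of the input. The bound holds for non-labeled graphs and for each of their three label predicates. It holds even when the edges are promised to split exactly into $k$ copies of a given regular graph. The same construction gives a bicriteria lower bound for balanced edge partitioning.

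## 1 Introduction

A person in a social network usually belongs to several groups, while a single tie usually has one main reason. It is therefore natural to let communities share vertices but not edges. Galbrun et al (2014) turned this idea into an optimization problem: choose $k$ edge-disjoint subgraphs so that the sum of their average degrees is as large as possible. In the labeled version, each community must also be selected by a set of vertex labels.

When the candidate communities can be listed in polynomial time, the problem is a coverage problem, and Galbrun et al obtain a constant-factor approximation. They leave open what can be guaranteed without labels, for other predicates, and in time polynomial in the number of labels. There is some reason for optimism, since the best single community of a non-labeled graph can be found exactly in polynomial time.

We prove that the approximation factor must be worse than any inverse power of $\log n$, unless NP has quasi-polynomial-time algorithms. The difficulty does not come from noise. It is present when the model fits perfectly, that is, when the graph is an edge-disjoint union of $k$ identical communities.

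It is not enough to hide one small dense subgraph, as in lower bounds for the densest $k$-subgraph problem. Communities have no size limit, so an algorithm could ignore the hidden subgraph and return a larger and denser one. What restrains large communities is that they use up edges. We therefore hide so many communities that together they account for *every* edge, and we do so without knowing where any of them is.

From the technical side, we reduce from 3-coloring. A coloring is encoded by a polynomial on a grid, and the vertices of our graph are the possible values on points and the possible restrictions to lines. Two features make the reduction work. First, one coloring gives a family of polynomials in which every permitted restriction to a line occurs exactly once. This yields the partition of the edges. Second, the grid coordinates are themselves polynomials, of the form $(t-c)^m$. On such a grid, a moderately sized set of restrictions has few collisions, so mixing many inconsistent restrictions does not produce a dense subgraph.

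In summary, we obtain the following results.

- We give a quasi-polynomial reduction from 3-coloring whose output is either tiled by dense communities or has no comparably dense subgraph of comparable size (Theorem 1).
- Assuming that NP has no quasi-polynomial-time algorithms, we rule out the factor $2^{-(\log n)^{1/3-\epsilon}}$ for non-labeled graphs and for the conjunctive, disjunctive and majority predicates (Theorem 2).
- Under the same assumption, we rule out polylogarithmic approximations for balanced edge partitioning, even if the balance may be violated by a polylogarithmic factor (Theorem 2).

Section 2 fixes notation and Section 3 states the problems and results. The reduction is given in Section 4. Section 5 discusses related work and Section 6 concludes. Two algebraic lemmas are proved in the appendix. The proofs do not use the PCP theorem.

## 2 Notation

Graphs are simple, undirected and unweighted. For a graph $G=(V,E)$ we write $n=|V|$, and $E(U)$ is the set of edges with both ends in $U\subseteq V$. A *community* is a pair $H=(U,F)$ with $F\subseteq E(U)$. Its *density* is
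$$d(H)=\frac{2|F|}{|U|},$$
and the empty community has density 0. We say that $G$ is *tiled* by $k$ copies of a graph $\Gamma$ if $E$ is the disjoint union of the edge sets of $k$ subgraphs isomorphic to $\Gamma$.

In a labeled graph, each vertex $v$ has a set $\ell(v)\subseteq L$ of labels. A predicate assigns to each $S\subseteq L$ a vertex set $p(S)$. The three predicates of Galbrun et al put $v$ in $p(S)$ under the following conditions.

- *Disjunctive:* $S\cap\ell(v)\neq\emptyset$.
- *Majority:* $|S\cap\ell(v)|>|S|/2$.
- *Conjunctive:* $S\subseteq\ell(v)$.

Approximation factors for maximization problems are at most 1, and logarithms are to base 2. The class of problems solvable in deterministic time $2^{(\log n)^{O(1)}}$ is denoted by QP.

A *polynomial map* is a vector of polynomials. Its *individual degree* is the largest degree of any component in any one variable. We use the Schwartz–Zippel bound: if $\Lambda$ is a finite subset of a field, a non-zero polynomial of total degree at most $D$ in $j$ variables vanishes on at most a $D/|\Lambda|$ fraction of $\Lambda^j$.

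## 3 Problem definition and results

The first two problems are those of Galbrun et al (2014).

**Problem 1 (CoDe)** Given a graph $G$ and an integer $k$, find $k$ communities $H_i=(U_i,F_i)$ with pairwise disjoint edge sets that maximize $\sum_i d(H_i)$.

**Problem 2 (CoDeL)** Given a labeled graph, a predicate $p$ and an integer $k$, solve Problem 1 subject to $U_i=p(S_i)$ for some label sets $S_1,\dots,S_k$.

The third problem arises when the edges of a graph are distributed over $k$ machines and each vertex is replicated wherever it is needed (Bourse et al, 2014).

**Problem 3 (Balanced edge partitioning)** Given $G$ and $k$, partition $E$ into $k$ sets $F_i$ of size at most $\lceil |E|/k\rceil$ so as to minimize the *cost* $\sum_i|U_i|$, where $U_i$ is the set of endpoints of $F_i$.

Our main result is an unconditional reduction.

**Theorem 1** *There is a deterministic algorithm that takes integers $h\ge2$ and $r\ge1$ and a graph $J$ with at most $2^h-2$ vertices, and runs in time $2^{O(h^{22}r^3)}$. It outputs an integer $k$, a $\delta$-regular graph $\Gamma$ on $s$ vertices with $\delta\geq 1$, and a bipartite graph $G$ with exactly $k\delta s/2$ edges. With $g=2^r$, the following hold.*

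*(i) If $J$ is 3-colorable, then $G$ is tiled by $k$ copies of $\Gamma$.*

*(ii) If $J$ is not 3-colorable, then every community of $G$ with at most $gs$ vertices has density at most $2\delta/g$.*

**Theorem 2** *Fix $0<\epsilon<1/3$ and let $\theta=2^{(\log n)^{1/3-\epsilon}}$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic polynomial-time algorithm performs any of the following tasks. This holds even if $G$ is promised to be tiled by $k$ copies of a given $\delta$-regular graph on $s$ vertices.*

*(a) Approximate CoDe within a factor $1/\theta$.*

*(b) Approximate CoDeL within a factor $1/\theta$, for any one of the three predicates, with at most $2n$ labels.*

*(c) Find a single community with at most $\theta s$ vertices and density at least $\delta/\theta$.*

*(d) Partition $E$ into $k$ sets of size at most $\theta|E|/k$, with cost at most $\theta$ times the optimum of Problem 3.*

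## 4 The reduction

We first build a base graph and show that a coloring tiles it. We then show that, without a coloring, the base graph has a small defect. A graph product amplifies this defect and gives Theorem 1. Theorem 2 is derived at the end of the section.

### 4.1 Encoding a coloring

Add isolated vertices to $J$ so that its vertex set is $\{0,1\}^h$. Every vertex now has a non-neighbor other than itself. Set
$$\Delta=2h+2,\qquad T=50\Delta^5r,\qquad N=\Delta^{3T},\qquad m=3\Delta T,\qquad W=14\Delta m,$$
and choose a prime $q$ with
$$N^{40\Delta^3}\le q\le 2N^{40\Delta^3}.$$
Note that $\Delta\ge6$ and $W<q$.

Let $R=\mathbb F_q[t]$, let $R_j$ be the set of its elements of degree at most $j$, and let $K=\mathbb F_q(t)$ be its field of fractions. The polynomial maps below have coefficients in $K$, so $t$ does not count as one of their variables.

We use variables $z=(u,x,y)$, where $x$ and $y$ have $h$ coordinates each, and we write $w=(w_1,\dots,w_{2h})=(x,y)$. Let $\mathrm{Eq}(w)$, $\mathrm{Adj}(w)$ and $\mathrm{Non}(w)$ be multilinear polynomials over $\mathbb F_q$. On $\{0,1\}^{2h}$ they indicate, respectively, that the vertices $x$ and $y$ are equal, adjacent, or distinct and non-adjacent. Define
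$$\Phi(z;\alpha,\beta)=\mathrm{Eq}\cdot u^2(\alpha-\beta)+\mathrm{Adj}\cdot u(\alpha^2+\alpha\beta+\beta^2-u^2)+\mathrm{Non}\cdot(\alpha^3-u^2\alpha).$$
For a vector $a=(\alpha,\beta,\gamma_1,\dots,\gamma_{2h})$ of length $\Delta$, define a vector of length $\Delta+3$ by
$$\Psi(z;a)=\Big(a,\ \ u^3(y_1\cdots y_h)^4\alpha,\ \ u^3(x_1\cdots x_h)^4\beta,\ \ u^2\big[\Phi(z;\alpha,\beta)-\textstyle\sum_i(w_i^2-w_i)\gamma_i\big]\Big).$$

The next lemma expresses colorability as a degree bound. Its first part also shows that the bound survives an arbitrary shift of $a$, which is what we need for the tiling.

**Lemma 1** *(i) If $J$ is 3-colorable, there is a polynomial map $a^0(z)$ over $\mathbb F_q$ such that $\Psi(z;a^0(z)+\rho)$ has individual degree at most 4 for every $\rho\in K^\Delta$.*

*(ii) If $\Psi(z;a(z))$ has individual degree at most 4 for some polynomial map $a(z)$ over $K$, then $J$ is 3-colorable.*

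*Proof* Suppose that $\alpha$ and $\beta$ have degree at most 1 in $u$, and that their coefficients of $u$ are $C(x)$ and $C'(y)$. Then $\Phi$ has degree at most 3 in $u$, and its coefficient of $u^3$ is
$$\varphi(w)=\mathrm{Eq}\cdot(C-C')+\mathrm{Adj}\cdot(C^2+CC'+C'^2-1)+\mathrm{Non}\cdot(C^3-C).$$

(i) Use the colors $-1,0,1$, and let both $C$ and $C'$ be the multilinear extension of a proper coloring. Distinct colors $c,c'$ satisfy $c^2+cc'+c'^2=1$, so $\varphi$ vanishes on $\{0,1\}^{2h}$. Its individual degree is at most 4.

Divide $\varphi$ successively by the polynomials $w_i^2-w_i$. The remainder is multilinear and vanishes on $\{0,1\}^{2h}$, so it is zero. Hence $\varphi=\sum_i(w_i^2-w_i)\varphi_i$, where every summand has individual degree at most 4. Put
$$a^0=\big(uC(x),\ uC(y),\ u^3\varphi_1,\ \dots,\ u^3\varphi_{2h}\big).$$
For $a=a^0+\rho$, the terms in $u^3$ cancel in the square bracket in $\Psi$. The bracket thus has degree at most 2 in $u$ and at most 4 in each $w_i$. The bound for the other components is immediate.

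(ii) The bound on $u^3(y_1\cdots y_h)^4\alpha$ shows that $\alpha$ does not involve $y$ and has degree at most 1 in $u$. Likewise, $\beta$ does not involve $x$ and has degree at most 1 in $u$. So $C(x)$, $C'(y)$ and $\varphi$ are defined.

The bound on the last component shows that the bracket has no term in $u^3$. Therefore $\varphi$ vanishes on $\{0,1\}^{2h}$. Equal pairs give $C(v)=C'(v)$ for each vertex $v$, and non-adjacent pairs give $C(v)\in\{-1,0,1\}$. If two adjacent vertices had the same value $c$, then $3c^2-1=0$. This is impossible, because $3c^2-1\in\{-1,2\}$ and $q$ is odd. □

### 4.2 The base graph and its tiling

Let
$$\Lambda=\{(t-c)^m\mid c\in\mathbb F_q\},$$
a set of $q$ elements of $R$. A *point* is an element of the grid $\Lambda^\Delta$, with coordinates $(\tau,z)$. A *line* is obtained by fixing all coordinates but one. The free coordinate is its *direction*, and we use its value $\lambda\in\Lambda$ as the parameter of the line. Let $\Gamma_0$ be the incidence graph of points and lines. It has $q^\Delta$ points of degree $\Delta$ and $\Delta q^{\Delta-1}$ lines of degree $q$.

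Let $\Pi$ be the set of maps $\pi(\lambda)=\sum_{i=0}^4\pi_i\lambda^i$ with $\pi_i\in R_{W-im}^{\Delta+3}$. It is an additive group. For each $v\in R_m$, the substitution $\pi(\lambda)\mapsto\pi(\lambda+v)$ is a bijection of $\Pi$. Put
$$I=R_{4\Delta m}^{\Delta}\times\Pi\times R_W^{\Delta}.$$

On each line, a triple $(a,\pi,b)\in I$ defines a polynomial map in $\lambda$, which we call a *view*:
$$\begin{array}{ll}
\big(\lambda^5\Psi(z;a)+\pi(\lambda),\ \ b\big)&\text{on the line of direction }\tau\text{ with fixed coordinates }z,\\[2pt]
\big(\pi(\lambda),\ \ b+\lambda a\big)&\text{on a line of any other direction.}
\end{array}$$
Distinct triples give distinct views, since $\Psi(z;a)$ begins with $a$. Every line therefore has exactly $|I|$ views.

To keep track of degrees in $t$, give weight 1 to $t$ and weight $m$ to $\lambda$ and to each coordinate. If $a$ has weighted degree at most $4\Delta m$, then $\Psi(z;a)$ has weighted degree at most $(2+2h)m+12\Delta m=13\Delta m\le W-5m$. In particular, the values of a view on $\Lambda$ lie in $R_W^{2\Delta+3}$.

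**Definition 1 (base graph)** The bipartite graph $G_0$ has a *point node* for each pair of a point and a value in $R_W^{2\Delta+3}$. It has a *line node* for each pair of a line and a view on it. A line node has one neighbor at each of the $q$ points of its line, namely the point node that carries the value of the view at that point.

**Proposition 1** *If $J$ is 3-colorable, then $G_0$ is tiled by $|I|$ copies of $\Gamma_0$.*

*Proof* Take $a^0$ from Lemma 1. Its individual degree is at most 4, so its weighted degree is at most $4\Delta m$. Let $\sigma$ be the sum of the coordinates of $z$. For $(\rho,\pi,b)\in I$, define
$$\Theta_{\rho,\pi,b}(\tau,z)=\Big(\tau^5\,\Psi\big(z;a^0(z)+\rho\big)+\pi(\tau+\sigma),\ \ b+\sigma\rho\Big).$$
We claim that, on any fixed line, these $|I|$ maps restrict to the $|I|$ views, each exactly once.

On a line of direction $\tau$, both $z$ and $\sigma\in R_m$ are fixed. The restriction is the view with triple
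$$\big(a^0(z)+\rho,\ \ \pi(\lambda+\sigma),\ \ b+\sigma\rho\big).$$

On any other line, $\tau$ is fixed and $\sigma=\lambda+v$ for a fixed $v\in R_m$. Let $\psi_\rho(\lambda)$ be the restriction of $\tau^5\Psi(z;a^0(z)+\rho)$. It has degree at most 4 in $\lambda$ by Lemma 1, and weighted degree at most $W$. Thus $\psi_\rho\in\Pi$, and the restriction of $\Theta_{\rho,\pi,b}$ is the view with triple
$$\big(\rho,\ \ \psi_\rho(\lambda)+\pi(\lambda+\tau+v),\ \ b+v\rho\big).$$

In both cases the triple lies in $I$. It determines $\rho$, and then $\pi$ and $b$. This proves the claim.

Each map $\Theta$ selects one point node at every point and one line node on every line. These nodes span a copy of $\Gamma_0$. By the claim, every line node lies in exactly one copy, and that copy contains all its edges. □

### 4.3 Small subgraphs of the base graph

In a copy of $\Gamma_0$, every point node has a neighbor in each direction. We now show that, without a coloring, a small subgraph can achieve this only by using far too many line nodes.

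We need two tools. For a set $Z$ of tuples of equal length, the *$j$-fiber* of a tuple consists of the members of $Z$ that agree with it outside position $j$.

**Observation 1** *Let $M\ge1$ and let $Z$ be finite and non-empty. If every tuple of $Z$ has at least $i$ positions whose fibers have size at least $M$, then $|Z|\ge M^i$.*

*Proof* Use induction on the length, the case $i=0$ being trivial. Split $Z$ into classes according to the last entry. If no fiber of the last position has size at least $M$, then each non-empty class satisfies the hypothesis with $i$. Otherwise there are at least $M$ non-empty classes, and each satisfies it with $i-1$. □

The second tool is a low-degree test for axis-parallel lines. It is proved in the appendix.

**Lemma 2** *Let $d_1,\dots,d_\Delta\in\{4,5\}$, and let $\eta>0$ satisfy $q\ge\eta^{-20\Delta}$. Let $f$ be a function with values in $K^{\Delta+3}$, defined on a set $S\subseteq\Lambda^\Delta$ of size at least $4\Delta\eta q^\Delta$. Suppose that, on every line of direction $i$, the function $f$ agrees with a polynomial map of degree at most $d_i$ wherever it is defined. Then some polynomial map of degree at most $d_i$ in the $i$-th variable, for every $i$, agrees with $f$ on at least $(\eta q)^\Delta$ points.*

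Given a set $B$ of line nodes, call a point node *full* if it has neighbors in $B$ in all $\Delta$ directions.

**Proposition 2** *Suppose that $J$ is not 3-colorable. Let $A$ be a set of at most $Nq^\Delta$ point nodes, and let $B$ be any set of line nodes. Then at most $q|B|/N$ nodes of $A$ are full.*

*Proof* Suppose that more are full. We will select one view on each line and decode a coloring.

*Pruning.* To each full node of $A$, assign one neighbor in $B$ in each direction. While some line node is assigned to at least one and at most $q/N$ of the remaining full nodes, delete those full nodes. A line node causes a deletion at most once, so some full nodes survive.

Call a line node *active* if it is assigned to a survivor. It is then assigned to more than $q/N$ survivors, which lie at distinct points of its line. Let $Z$ be the set of points that carry a survivor. Observation 1 gives
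$$|Z|\ge(q/N)^\Delta .$$

*Selecting views.* Each direction has at most $|A|N/q\le N^2q^{\Delta-1}$ active nodes. Call a line *crowded* if it carries more than $N^{\Delta+3}$ active nodes. The number of points on crowded lines is at most
$$\Delta\cdot q\cdot\frac{N^2q^{\Delta-1}}{N^{\Delta+3}}=\frac{\Delta}{N}\Big(\frac qN\Big)^\Delta\le\frac{|Z|}2 .$$

On each line independently, select a uniformly random active node, or any view if there is no active node. Let $S$ be the set of points at which the $\Delta$ selected views have the same value. A point of $Z$ that lies on no crowded line belongs to $S$ with probability at least $N^{-\Delta(\Delta+3)}$. Hence some selection has
$$|S|\ge\tfrac12N^{-\Delta^2-4\Delta}q^\Delta\ge4\Delta\eta q^\Delta,\qquad\text{where }\eta=N^{-2\Delta^2}.$$

*Decoding.* On $S$, let $f$ consist of the first $\Delta+3$ components of the common value. We have $q\ge\eta^{-20\Delta}$. So Lemma 2 applies, with degree 5 in direction $\tau$ and degree 4 in the other directions. Let $P(\tau,z)$ be the resulting map. Let $P_5(z)$ be its coefficient of $\tau^5$, and let $a(z)$ consist of the first $\Delta$ components of $P_5(z)$.

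At least an $\eta^\Delta-5/q$ fraction of the lines of direction $\tau$ contain six or more points where $P=f$. On such a line, $P$ coincides with the first $\Delta+3$ components of the selected view. Comparing coefficients of $\tau^5$ gives
$$P_5(z)=\Psi\big(z;a(z)\big) \tag{1}$$
at the fixed coordinates $z$ of the line.

Both sides of (1) have individual degree at most 14. Moreover, $\eta^\Delta-5/q>14\Delta/q$, because $q\eta^\Delta\ge N^{38\Delta^3}$. By the Schwartz–Zippel bound, (1) is a polynomial identity. Its left side has individual degree at most 4. Lemma 1(ii) now shows that $J$ is 3-colorable, a contradiction. □

### 4.4 Amplifying the gap

Let $G_1$ be the bipartite graph whose vertices are the $T$-tuples of point nodes and the $T$-tuples of line nodes. A *point tuple* and a *line tuple* are adjacent if they are adjacent in $G_0$ in every position. The *type* of a line tuple is its sequence of $T$ directions, so there are $\Delta^T$ types.

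Proposition 2 will limit the number of types among the neighbors of a point tuple. We must also limit the number of neighbors of one type. This is the purpose of our choice of $\Lambda$. We use the following form of the expansion of multiplicity codes, due to Kalev and Ta-Shma (2022). The appendix contains a proof by their method.

Put $D=\lceil\sqrt q\,\rceil$.

**Lemma 3** *Let $\mathcal C\subseteq R_W$ satisfy $|\mathcal C|\cdot mDW<D^m$. One can assign to each $f\in\mathcal C$ a set $\mathrm{Bad}(f)\subseteq\mathbb F_q$ of size at most $mDW$ with the following property. If $f,\tilde f\in\mathcal C$ are distinct and $(t-c)^m$ divides $f-\tilde f$, then $c\in\mathrm{Bad}(f)\cup\mathrm{Bad}(\tilde f)$.*

**Proposition 3** *Let $B$ be a set of at most $q^{\Delta T}$ line tuples. One can discard at most $q^T|B|/N$ edges of $G_1$ so that every point tuple has at most one remaining neighbor in $B$ of each type.*

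*Proof* A view has $2\Delta+3$ components, each of degree at most 5 in $\lambda$. A line tuple thus has at most $6(2\Delta+3)T\le15\Delta T$ coefficients, counting zero coefficients, and they all lie in $R_W$. Let $\mathcal C$ be the set of all coefficients of tuples in $B$. Our parameters satisfy
$$15\Delta T^2\cdot mDW\le3780\,\Delta^4T^4\sqrt q\le N^9\sqrt q\le q/N. \tag{2}$$
Hence $|\mathcal C|\cdot mDW<q^{\Delta T+1}\le D^m$, and Lemma 3 applies.

For $Y\in B$, let $\mathrm{Bad}(Y)$ be the union of the bad sets of its coefficients. The $q^T$ edges at $Y$ correspond to the vectors $(c_1,\dots,c_T)\in\mathbb F_q^T$, where the $j$-th view is evaluated at $(t-c_j)^m$. Discard the edge if some $c_j$ lies in $\mathrm{Bad}(Y)$. By (2), this discards at most a $1/N$ fraction of the edges at $Y$.

Suppose that distinct tuples $Y,\tilde Y\in B$ of the same type have a common neighbor. They then use the same lines. In some position $j$, their views have distinct components $\sum_if_i\lambda^i$ and $\sum_i\tilde f_i\lambda^i$ that agree at $\lambda=(t-c_j)^m$. Let $i$ be the least index with $f_i\ne\tilde f_i$. Dividing the difference of the two values by $(t-c_j)^{mi}$ shows that $(t-c_j)^m$ divides $f_i-\tilde f_i$. So $c_j\in\mathrm{Bad}(Y)\cup\mathrm{Bad}(\tilde Y)$, and one of the two edges was discarded. □

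**Proposition 4** *Suppose that $J$ is not 3-colorable. Let $A$ be a set of at most $2gq^{\Delta T}$ point tuples, and let $B$ be a set of at most $q^{\Delta T}$ line tuples. Then the number of edges between $A$ and $B$ is at most*
$$\frac{\Delta^T|A|+q^T|B|}{g}.$$

*Proof* We first cover $A$ by sets whose fibers are small enough for Proposition 2. Let $M=Nq^\Delta$. Since $q\le N^{41\Delta^3}$ and $T-\Delta r\ge49\Delta^5r$, we have
$$M^{T-\Delta r}=q^{\Delta T}\,\frac{N^{T-\Delta r}}{q^{\Delta^2r}}\ge q^{\Delta T}N^{8}>|A|.$$
By Observation 1, every non-empty subset of $A$ therefore contains a tuple with at least $\Delta r$ positions whose fibers, within that subset, have size less than $M$.

Remove such tuples from $A$ one at a time until none is left. When a tuple is removed, put it into a set $A_j$ for each position $j$ at which its current fiber has size less than $M$. Every tuple of $A$ then belongs to at least $\Delta r$ of the sets $A_1,\dots,A_T$. Also, every $j$-fiber of $A_j$ has size less than $M$, because all its members were present when the first of them was removed.

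Call a tuple of $A_j$ *$j$-full* if all $\Delta$ directions occur in position $j$ among its neighbors in $B$. To count these tuples, fix a choice $\omega$ of point nodes for the other $T-1$ positions. Let $A_\omega$ be the set of $j$-th entries of the tuples of $A_j$ that extend $\omega$. Let $B_\omega$ be the set of $j$-th entries of the tuples of $B$ that are adjacent to $\omega$ in all the other positions. Then
$$|A_\omega|<M\qquad\text{and}\qquad\sum_\omega|B_\omega|\le q^{T-1}|B|.$$
If a $j$-full tuple extends $\omega$, its $j$-th entry is full with respect to $B_\omega$. Summing Proposition 2 over $\omega$ shows that at most $q^T|B|/N$ tuples are $j$-full.

Now discard edges as in Proposition 3. The edges between $A$ and $B$ fall into three groups.

1. At most $q^T|B|/N$ edges are discarded.
2. The tuples that are $j$-full for some $j$ have at most $\Delta^T$ remaining edges each. Together they have at most $T\Delta^Tq^T|B|/N$.
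3. Any other tuple of $A$ misses a direction in each of at least $\Delta r$ positions. The number of types among its neighbors, and hence the number of its remaining edges, is at most $\Delta^T(1-1/\Delta)^{\Delta r}\le\Delta^T/g$.

Finally, $(1+T\Delta^T)/N\le\Delta^{-T}\le1/g$. Adding the three groups proves the claim. □

### 4.5 Proofs of the theorems

*Proof of Theorem 1* Obtain $G$ from $G_1$ by replacing each point tuple with $\Delta^T$ copies and each line tuple with $q^T$ copies. Two copies are adjacent when their originals are. Obtain $\Gamma$ from $\Gamma_0$ by the same two steps that lead from $G_0$ to $G$. Then $\Gamma$ is $\delta$-regular on $s$ vertices, where
$$\delta=(\Delta q)^T,\qquad s=2(\Delta q^\Delta)^T.$$
Let $k=|I|^T$. For every $J$, the graph $G_0$ has $|I|$ times as many edges as $\Gamma_0$. So $G$ has $k\delta s/2$ edges.

Suppose that $J$ is 3-colorable. Choosing one of the tiles of Proposition 1 in each of the $T$ positions gives a copy of $\Gamma$ in $G$. Every edge of $G$ lies in exactly one of these $k$ copies. This proves (i).

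Suppose that $J$ is not 3-colorable, and let $U$ be a set of at most $gs$ vertices of $G$. For a point tuple $X$ and a line tuple $Y$, let $\mu_X,\nu_Y\in[0,1]$ be the fractions of their copies that lie in $U$. Then
$$\sum_X\mu_X\le2gq^{\Delta T},\qquad\sum_Y\nu_Y\le q^{\Delta T}, \tag{3}$$
where the second bound uses $2g\Delta^T\le q^T$. Moreover,
$$\frac{|E(U)|}{\delta}-\frac{|U|}{g}=\sum_{X\sim Y}\mu_X\nu_Y-\frac1g\Big(\Delta^T\sum_X\mu_X+q^T\sum_Y\nu_Y\Big).$$
The right side is affine in $\mu$ for fixed $\nu$, and affine in $\nu$ for fixed $\mu$. The bounds in (3) are integers, so the two polytopes that they cut from the unit cubes have 0–1 vertices. The maximum of the right side subject to (3) is therefore attained at 0–1 vectors. There it is at most 0 by Proposition 4. Hence $|E(U)|\le\delta|U|/g$, which proves (ii).

A node of $G_0$ is specified by $O(\Delta W)=O(\Delta^3T)$ elements of $\mathbb F_q$, and $\log q=O(\Delta^4T)$. Thus
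$$\log n=O(\Delta^7T^3)=O(h^{22}r^3).$$
We can find $q$ by trial division and list all vertices and edges in time $2^{O(h^{22}r^3)}$. □

*Proof of Theorem 2* Given an instance $J$ of 3-coloring, take the least admissible $h$ and apply Theorem 1 with $r=h^{\lceil8/\epsilon\rceil}$. This takes quasi-polynomial time. We have $\log n=O(r^{3+3\epsilon})$, so $\log\theta=o(r)$. Apart from finitely many instances, we may thus assume $3\theta^2<g$.

If $J$ is 3-colorable, then $G$ satisfies the promise. For each task, we show that the output then has an easily checked property that is impossible when $J$ is not 3-colorable. Running the algorithm up to its time bound and checking the output would put 3-coloring in QP.

(a) If $J$ is 3-colorable, the tiles have total density $k\delta$, so the output has value at least $k\delta/\theta$. If it is not, the communities with at most $gs$ vertices contribute at most $2k\delta/g$ to any solution. The larger communities are edge-disjoint, so together they contribute at most $2|E|/(gs)=k\delta/g$. The total is at most $3k\delta/g<k\delta/\theta$.

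(b) We label $G$ so that every non-empty $U\subseteq V$ equals $p(S)$ for some $S$. Then CoDeL coincides with CoDe.

- For the disjunctive predicate, let $\ell(v)=\{v\}$ and take $S=U$.
- For the conjunctive predicate, let $\ell(v)=V\setminus\{v\}$ and take $S=V\setminus U$.
- For the majority predicate, let $\ell(v)$ consist of $v$ and of $n$ further labels shared by all vertices. Let $S$ consist of $U$ and $|U|-1$ shared labels. Of these $2|U|-1$ labels, a vertex has $|U|$ if it lies in $U$, and $|U|-1$ otherwise.

(c) Such a community has at most $gs$ vertices and density greater than $2\delta/g$. By Theorem 1(ii), it exists only if $J$ is 3-colorable.

(d) If $J$ is 3-colorable, the tiling is perfectly balanced and has cost $ks$. The output then has cost at most $\theta ks$. If $J$ is not 3-colorable, every part of size at most $\theta|E|/k=\theta\delta s/2$ satisfies
$$|F_i|\le\theta\delta|U_i|/g.$$
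This follows from Theorem 1(ii) when $|U_i|\le gs$, and from the size limit otherwise. Summing over the parts gives $\sum_i|U_i|\ge gks/(2\theta)>\theta ks$. □

## 5 Related work

**Finding several dense subgraphs.** Galbrun et al (2014) show that a residual step of their greedy scheme is NP-hard, but they give no lower bound for CoDe or CoDeL. Later formulations control the overlap in other ways. Balalau et al (2015) bound the pairwise Jaccard coefficients and prove NP-hardness. Galbrun et al (2016) add a reward for diversity, and their objective admits constant-factor approximations; see also Dondi et al (2021). Kumpulainen and Tatti (2022) study a single dense subgraph selected by edge labels. We know of no published inapproximability bound for CoDe.

**Densest $k$-subgraph.** The problem of finding one densest subgraph of prescribed size can be approximated within $n^{-1/4-\epsilon}$ (Bhaskara et al, 2010). Khot (2006) rules out an approximation scheme unless NP has randomized subexponential algorithms. Rashkovits (2026) derives NP-hardness for some constant factor from statements in a recent preprint on sparsest cut, and reports a related result of Czupor. Manurangsi (2017), in its revised version, rules out the factor $2^{-(\log n)^{1-\epsilon}}$ if 3SAT on $v$ variables needs time $2^{v^{1-o(1)}}$. That gap is larger than ours, and the assumption is much stronger. Theorem 1 also gives a gap for a single subgraph. The property that we need, and that these results do not provide, is that the hidden subgraphs exhaust the edges.

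**Balanced partitioning.** When vertices are partitioned and cut edges are counted, the cost can be kept within $O(\sqrt{\log n\log k})$ times the optimum with constant imbalance (Krauthgamer et al, 2009). For edge partitioning, the corresponding guarantee of Bourse et al (2014) loses a further factor of the maximum degree. Theorem 2(d) shows that this factor cannot be replaced by a polylogarithmic one unless $\mathrm{NP}\subseteq\mathrm{QP}$.

**Techniques.** Multilinear encodings and axis-parallel tests go back to Babai et al (1991). The certificate for vanishing on a cube is standard; see Ben-Sasson and Sudan (2008). Chiesa et al (2020) study axis-parallel tests with low agreement over large fields, and Lemma 2 is a statement of this kind for constant degree and many variables. Masking a proof so that its local views do not depend on the witness is the idea behind zero-knowledge PCPs (Kilian et al, 1997; Ben-Sasson et al, 2016). Proposition 1 uses an exact, one-to-one form of that idea. Lemma 3 and its proof follow Kalev and Ta-Shma (2022), who build on Guruswami et al (2009) and Kopparty (2015). Copying the two sides of an incidence graph unequally is a common device, used for example by Laekhanukit et al (2026).

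## 6 Conclusions and future work

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the constant-factor guarantee for edge-disjoint dense communities cannot be extended from short lists of candidates to non-labeled graphs or to unrestricted label sets. Under this assumption, even a graph that consists entirely of identical communities may not reveal a single subgraph of comparable size and density.

Several questions remain. We do not prove a matching upper bound, and we have no reason to think that the exponent $1/3$ is optimal. It arises because the number of positions, the multiplicity $m$ and $\log q$ each grow linearly with $\log g$. The reduction takes quasi-polynomial time, so it gives no bound under $\mathrm P\ne\mathrm{NP}$ alone. Finally, $k$ grows with the graph in our instances, and the case of fixed $k$ is not covered.

## Appendix: two algebraic lemmas

### Agreement along lines

*Proof of Lemma 2* The assumption on $|S|$ implies $\eta\le1/(4\Delta)$.

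A *$j$-flat* is obtained from $\Lambda^\Delta$ by fixing the last $\Delta-j$ coordinates. A *piece* of a $j$-flat is a polynomial map in the first $j$ variables that obeys the degree bounds and agrees with $f$ on at least $(\eta q)^j$ points of $S$ in the flat. We must show that the whole grid has a piece.

A flat has at most $3\eta^{-\Delta}$ pieces. Indeed, two distinct pieces agree on at most a $5\Delta/q$ fraction of the flat. By inclusion–exclusion, the agreement sets of $\lceil2\eta^{-\Delta}\rceil$ pieces would cover a fraction of at least $2-45\Delta\eta^{-2\Delta}/q>1$.

Let $S_j$ be the set of points of $S$ at which $f$ agrees with some piece of the $j$-flat through the point. Then $S_0=S$. We will show that
$$|S_j\setminus S_{j+1}|\le3\eta q^\Delta\qquad(0\le j<\Delta). \tag{4}$$
It follows that $S_\Delta$ is non-empty, which proves the lemma.

Fix a $(j+1)$-flat and let $d=d_{j+1}$. Write its points as $(\xi,\lambda)$ with $\xi\in\Lambda^j$ and $\lambda\in\Lambda$. Fixing $\lambda$ gives a $j$-flat, which we call a *slice*, and fixing $\xi$ gives a line. For each $(\xi,\lambda)\in S_j$, choose a piece $P_{\xi,\lambda}$ of the slice $\lambda$ that agrees with $f$ at this point.

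Consider distinct $\lambda_0,\dots,\lambda_{d+1}$ with all $(\xi,\lambda_i)\in S_j$. Interpolate the pieces $P_{\xi,\lambda_0},\dots,P_{\xi,\lambda_d}$ by a map of degree at most $d$ in $\lambda$. Call the sequence a *conflict* on the line $\xi$ if the restriction of this interpolant to the slice $\lambda_{d+1}$ is not $P_{\xi,\lambda_{d+1}}$.

In a conflict, the difference of these two maps is a non-zero polynomial map of total degree at most $5\Delta$. It vanishes at $\xi$, because $f$ has degree at most $d$ on the line $\xi$. So a given sequence of slices and pieces forms a conflict on at most $5\Delta q^{j-1}$ lines. The number of conflicts in the flat is therefore at most
$$q^{d+2}\,(3\eta^{-\Delta})^7\cdot5\Delta q^{j-1}\le\eta^8q^{d+2+j},$$
where we used $q\ge\eta^{-20\Delta}$.

Call a line *poor* if it has fewer than $2\eta q$ points of $S_j$ or more than $\eta^7q^{d+2}$ conflicts. At most $\eta q^j$ lines are of the second kind. Hence the poor lines contain at most $3\eta q^{j+1}$ points of $S_j$.

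A line that is not poor has at least $(2\eta q-5)^{d+1}\ge(\eta q)^{d+1}$ choices of $\lambda_0,\dots,\lambda_d$. One of them extends to at most $\eta^{6-d}q\le\eta q$ conflicts. Its interpolant obeys the degree bounds and restricts to a piece on at least $\eta q$ slices. It is therefore a piece of the $(j+1)$-flat. It agrees with $f$ at $d+1$ points of the line, and hence at all points of $S$ on the line. All these points lie in $S_{j+1}$.

Summing over the $(j+1)$-flats gives (4). □

### Separating polynomials by their derivatives

*Proof of Lemma 3* We may assume that $\mathcal C$ is non-empty. For $f\in R$, write $\mathbf j_f=(f,f',\dots,f^{(m-1)})\in R^m$.

We look for a non-zero $Q_0\in\mathbb F_q[Y_0,\dots,Y_{m-1}]$ of individual degree less than $D$ such that $Q_0(\mathbf j_f)=0$ in $R$ for all $f\in\mathcal C$. There are $D^m$ unknown coefficients. Each $Q_0(\mathbf j_f)$ has degree less than $mDW$ in $t$, so each $f$ imposes at most $mDW$ homogeneous linear conditions. By the assumption on $|\mathcal C|$, such a $Q_0$ exists.

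As long as $Q_i$ is not constant, let $Q_{i+1}$ be its partial derivative with respect to the variable of highest index that occurs in it. This derivative is non-zero, since all individual degrees are less than the prime $q$. The sequence ends with a non-zero constant.

For $f\in\mathcal C$, let $i(f)$ be the least $i$ with $Q_{i+1}(\mathbf j_f)\ne0$. Then $Q_0,\dots,Q_{i(f)}$ all vanish at $\mathbf j_f$. Let $\mathrm{Bad}(f)$ be the set of roots of $Q_{i(f)+1}(\mathbf j_f)$ in $\mathbb F_q$. It has size at most $mDW$.

Suppose that $f\ne\tilde f$, that $(t-c)^m$ divides $\chi=\tilde f-f$, and that $c$ lies in neither bad set. The vectors $\mathbf j_f$ and $\mathbf j_{\tilde f}$ have the same value at $t=c$. So $Q_{i(f)+1}(\mathbf j_{\tilde f})$ is non-zero at $c$, which gives $i(\tilde f)\le i(f)$. By symmetry, the two indices have a common value $i$.

Let $Y_l$ be the variable of highest index in $Q_i$, and let $\kappa$ be the order of vanishing of $\chi$ at $c$. We have $l<m\le\kappa\le W<q$. Hence $\chi^{(j)}$ has order exactly $\kappa-j\ge1$ at $c$ for every $j\le l$. Expanding $Q_i$ around $\mathbf j_f$ gives
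$$0=Q_i(\mathbf j_{\tilde f})-Q_i(\mathbf j_f)=Q_{i+1}(\mathbf j_f)\,\chi^{(l)}+(\text{further terms}),$$
where each further term is divisible by $(\chi^{(l)})^2$ or by some $\chi^{(j)}$ with $j<l$. These terms have order greater than $\kappa-l$ at $c$. The first term has order exactly $\kappa-l$, since $c\notin\mathrm{Bad}(f)$. So the sum is non-zero, a contradiction. □
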